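# A short proof of the asymptotic normality of the Cox score under covariate-adaptive randomization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Covariate-adaptive randomization makes the treatment assignments dependent and changes the null distribution of tests for time-to-event endpoints. Johnson, Gekhtman and Kuznetsova (2022) stated the limiting distribution of the partial likelihood score, under a possibly misspecified Cox model, for procedures with correlated within-stratum imbalances. Their derivation rests on several results of Ye and Shao (2020). In this paper we give a short self-contained proof. One leave-one-out variance calculation linearizes the score at a fixed parameter value, and the rest is Taylor's formula and a product of characteristic functions. The proof also identifies the necessary and sufficient condition on the imbalances. Joint asymptotic normality, which holds for minimization, is sufficient; normality of each imbalance separately is not.

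**Keywords:** minimization, covariate-adaptive randomization, score test, log-rank test, model misspecification, leave-one-out

## 1. Introduction

Clinical trials with a time-to-event endpoint usually balance the treatment arms in known prognostic factors. With few factors this is done within strata, and with many factors by minimization [1, 2]. In both cases the assignments are dependent. The theory of score and log-rank tests under model misspecification [3, 4], which assumes simple randomization, therefore does not apply directly.

Ye and Shao [5] derived the null distribution of the score when the within-stratum imbalances are negligible or independent. Johnson, Gekhtman and Kuznetsova [6, Theorem 1] extended it to correlated imbalances. They take three results from [5]: a linear expansion of the score, a central limit theorem for one part of the expansion, and the absence of correlation between its two parts. These are proved in the supplement to [5], and convergence of the estimated regression coefficient is referred to [7]. Related expansions under covariate-adaptive randomization have been obtained for covariate-adjusted log-rank tests [8], the Kaplan–Meier estimator [9] and restricted mean survival times [10].

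In this paper we prove the theorem of [6] without using any of these results. Two observations keep the proof short. First, deleting a subject changes a risk-set average by $O(1/N)$. The terms of the linearization error are therefore almost uncorrelated, and the error can be bounded one time point at a time. Second, the treatment score is centered at *every* value of the regression coefficient, so a finite difference shows that estimating the coefficient has no first-order effect. No martingale theory, uniform law of large numbers, weak convergence of processes or baseline hazard estimator is needed.

The covariance identity behind the first observation comes from the theory of stable learning algorithms. It is due to Feldman and Vondrák [11], and we use it in the form given by Bousquet, Klochkov and Zhivotovskiy [12]. Splitting the linear term by conditioning on strata and assignments follows [5, 13]. The role of the censoring assumption goes back to [4].

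One hypothesis of [6] needs care. It requires each normalized imbalance to be asymptotically normal, and it has to be read as *joint* normality. With marginal normality alone the statement is false. Our theorem gives the limit under the joint reading and determines exactly when it holds under the marginal one.

Section 2 gives the notations and the main theorem. Section 3 restates the eigenvalue results of [6], which also have short proofs. Section 4 shows that marginal normality is not enough. A discussion follows, and the proofs are in the appendices.

## 2. Notations and methods

### 2.1. Notations

Consider $N$ subjects with treatment indicators $I_i\in\{0,1\}$ and strata $Z_i\in\{1,\dots,M_s\}$. Let $w_z=P(Z_i=z)>0$, and let $N_z$ be the size of stratum $z$. The within-stratum imbalance and its normalized version are

$$D_N(z)=\sum_{i:Z_i=z}(2I_i-1),\qquad d_N(z)=D_N(z)/\sqrt{N_z},$$

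with $d_N(z)=0$ for an empty stratum. Denote by $\mathbf d_N$ the vector of the $d_N(z)$. We keep the numbering of conditions used in [6].

*Condition 1.* $E(I_i\mid Z_1,\dots,Z_N)=1/2$ for all $i$, and $D_N(z)/N_z=o_p(1)$ for all $z$.

*Condition 4 (joint form).* $\mathbf d_N\xrightarrow{D}N(0,Cov)$ for a non-negative definite matrix $Cov$.

In [6], Condition 4 is worded as follows: each $d_N(z)$ has a centered normal limit, the covariance matrix of $\mathbf d_N$ converges to $Cov$, and the eigenvalues of $Cov$ are at most 1. We call this the *marginal form*. Both forms imply $\mathbf d_N=O_p(1)$. The eigenvalue bound will not be needed.

### 2.2. Methods

Let $V_i$ be the vector of all covariates of subject $i$, including $Z_i$. Let $X^*_{ij}$ and $C_{ij}$ be the failure and censoring times under treatment $j$. The potential data $(X^*_{i0},C_{i0},X^*_{i1},C_{i1},V_i)$ are independent and identically distributed. Put

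$$Y_{ij}(t)=1\{\min(X^*_{ij},C_{ij})\ge t\},\qquad N_{ij}(t)=1\{X^*_{ij}\le \min(t,C_{ij})\}.$$

The observed processes $Y_i(t)$ and $N_i(t)$ are those with $j=I_i$. Follow-up ends at a time $\tau$ with $EY_{ij}(\tau)>0$ for $j=0,1$, and all integrals are over $[0,\tau]$. Under $H_0$, both $X^*_{i0}$ and $X^*_{i1}$ have the same hazard $\lambda(t,V_i)$ given $V_i$.

*Assumption 1.* The potential data and the assignments are independent given $Z_1,\dots,Z_N$.

*Assumption 2.* $X^*_{ij}$ and $C_{ij}$ are independent given $V_i$, for $j=0,1$.

*Assumption 3.* $P(C_{i1}\ge t\mid V_i)=g(t)P(C_{i0}\ge t\mid V_i)$ for a non-random function $g$.

The working hazard is $\lambda_0(t)\exp(\theta I_i+\beta'W_i)$, and it need not be correct. As in the model of [5], which [6] adopts, $W_i$ is a bounded function of $V_i$. It may also depend on $t$, with no change in the proof. The log partial likelihood is

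$$\log L(\theta,\beta)=\sum_i\int\Big[\theta I_i+\beta'W_i-\log\sum_kY_k(t)e^{\theta I_k+\beta'W_k}\Big]dN_i(t).$$

Let $U_\theta(0,\beta)$ be its derivative in $\theta$ at $\theta=0$, and let $\hat\beta_0$ maximize $\log L(0,\beta)$. The target $\beta_*$ of $\hat\beta_0$ is the solution of the population score equation [7]

$$E\int\Big[W_i-\frac{E\{Y_i(t)e^{\beta'W_i}W_i\}}{E\{Y_i(t)e^{\beta'W_i}\}}\Big]dN_i(t)=0.\tag{1}$$

Convergence of $\hat\beta_0$ to $\beta_*$ is proved below. With no covariates in the working model, $U_\theta$ is the log-rank numerator. Define

$$\mu(t)=E\{I_i\mid Y_i(t)=1\},\qquad p_\beta(t)=\frac{E\{Y_i(t)\lambda(t,V_i)\}}{E\{Y_i(t)e^{\beta'W_i}\}},$$

$$O_{ij}(\beta)=\int\{1-\mu(t)\}^j\mu(t)^{1-j}\big\{dN_{ij}(t)-p_\beta(t)Y_{ij}(t)e^{\beta'W_i}dt\big\},\tag{2}$$

and $O_{ij}=O_{ij}(\beta_*)$. The weight for $j=0$ is $\mu(t)$, as in [8]; formula (13) of [6] misprints it as $1-\mu(t)$. We will see that $e_z=E(O_{ij}\mid Z_i=z)$ does not depend on $j$. Let

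$$\psi=\tfrac12E\{\operatorname{var}(O_{i1}\mid Z_i)+\operatorname{var}(O_{i0}\mid Z_i)\},\qquad G=(\sqrt{w_z}\,e_z,\ z=1,\dots,M_s)'.$$

**Theorem 1.** *Assume $H_0$, Condition 1 and Assumptions 1–3. Assume that $J_N=-N^{-1}\partial^2\log L(0,\beta)/\partial\beta\,\partial\beta'|_{\beta=\beta_*}$ converges in probability to a positive definite matrix. Then under the joint form of Condition 4,*

$$N^{-1/2}U_\theta(0,\hat\beta_0)\xrightarrow{D}N(0,\ \psi+G'Cov\,G).\tag{3}$$

*More generally, if Condition 4 is replaced by $\mathbf d_N=O_p(1)$, then for every real $s$*

$$E\exp\{\mathrm isN^{-1/2}U_\theta(0,\hat\beta_0)\}-e^{-s^2\psi/2}\,E\exp\{\mathrm isG'\mathbf d_N\}\to0.\tag{4}$$

*In that case (3) holds if and only if $G'\mathbf d_N\xrightarrow{D}N(0,G'Cov\,G)$.*

The proof is given in Appendix 1.

Consider the Pocock and Simon procedure based on squared marginal imbalances, with bias $1/2<p<1$ and positive prevalence of every stratum. Zhao et al. [14, Proposition 2.1], building on Hu and Zhang [15], showed that the vector $(N^{-1/2}D_N(z))_z$ has a centered multivariate normal limit. Since $N_z/N\to w_z$, the joint form of Condition 4 holds. Condition 1 follows from this limit and the symmetry of the two arms. Thus (3) applies to this procedure.

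## 3. Eigenvalues of the correlation matrix under equal prevalence

This section is independent of Theorem 1. Let the strata be formed by $M\ge2$ factors with $n_1,\dots,n_M\geq 2$ levels, so that $M_s=n_1\cdots n_M$. Suppose that a matrix $\Gamma$ indexed by the strata is invariant under permutations of the levels of each factor. Then $\Gamma(z,z')=c_S$ depends only on the set $S$ of factors on which $z$ and $z'$ agree. The next two statements are Theorem 2 and Lemma 1 of [6].

**Theorem 2.** *The eigenvalues of $\Gamma$ are*

$$\lambda_J=\sum_{S\subset\{1,\dots,M\}}c_S\,(-1)^{\#(J^C\cap S^C)}\prod_{j\in J\cap S^C}(n_j-1),\qquad J\subset\{1,\dots,M\},$$

*where $\lambda_J$ is counted $\prod_{j\in J^C}(n_j-1)$ times.*

**Lemma 1.** *Let $Q=M_s-\sum_jn_j+M-1$. Suppose that $\Gamma$ has unit diagonal and off-diagonal entries $c_S=(M-1-\sum_{j\in S}n_j)/Q$. Then $\lambda_J=M_s/Q$ if $\#J<M-1$, and $\lambda_J=0$ otherwise.*

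Appendix 2 proves both with the discrete Fourier transform. The technique is classical, and such invariant matrices were studied earlier in [16]. The matrix of Lemma 1 is a multiple of a projection, a form that appears in later work [17]; see the account in [10]. We do not claim that it is the limiting correlation matrix under minimization, which [6] supports by simulations when $M>2$.

## 4. Marginal normality is not sufficient

Take two strata with $w_1=w_2=1/2$. Let $\varepsilon_0,\varepsilon_1,\dots$ be independent fair signs, independent of the subjects. Give the $k$-th subject of stratum 1 the assignment $2I-1=\varepsilon_k$, and the $k$-th subject of stratum 2 the assignment $2I-1=\varepsilon_0\varepsilon_k$. Condition 1 and Assumption 1 hold.

Given the strata, the sums of the first $N_z$ and the first $\lfloor N/2\rfloor$ signs $\varepsilon_1,\varepsilon_2,\dots$ differ by a centered variable with variance $|N_z-\lfloor N/2\rfloor|=o_p(N)$. Hence

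$$\mathbf d_N\xrightarrow{D}(\zeta,\ \varepsilon_0\zeta)',$$

where $\zeta$ is standard normal and independent of $\varepsilon_0$. The two coordinates of $\mathbf d_N$ are uncorrelated and their variances tend to 1. The marginal form of Condition 4 therefore holds, with $Cov$ the identity matrix.

Use no covariates in the working model, so that the hypothesis on $J_N$ is void. Censor only at $\tau$, and let the two strata have constant hazards $\lambda_1<\lambda_2$. Then $\mu(t)=1/2$, and $p(t)$ is the average of $\lambda_1,\lambda_2$ with weights proportional to $e^{-\lambda_1t},e^{-\lambda_2t}$. Since

$$e_z=\tfrac12\int e^{-\lambda_zt}\{\lambda_z-p(t)\}\,dt,$$

we have $e_2=-e_1>0$, and $G=(-\gamma,\gamma)'$ with $\gamma>0$. By (4), the normalized score converges to the mixture

$$\tfrac12N(0,\psi)+\tfrac12N(0,\psi+4\gamma^2).$$

This has the variance $\psi+G'G$ given in (3), but it is not normal.

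## Discussion

Formula (4) separates the two sources of variability in the score. The outcomes contribute a normal term with variance $\psi$, and the randomization contributes the asymptotically independent term $G'\mathbf d_N$. The zero correlation used in [6] would not by itself make the sum of two normal terms normal.

If the eigenvalues of $Cov$ are at most 1, the variance in (3) is at most its value $\psi+G'G$ under simple randomization. This is the source of the conservativeness studied in [5, 6]. To obtain the size of a studentized test one also needs the limit of its denominator, which is not part of Theorem 1 and is not reproved here. We also do not address when minimization satisfies the eigenvalue bound. Simulations in [6, 14] indicate that it can fail for small bias.

## Appendix 1. Proof of Theorem 1

It suffices to prove (4) when $\mathbf d_N=O_p(1)$, since the other assertions then follow from Lévy's continuity theorem. Below, $K$ denotes constants that do not depend on $N$, $t$ or the assignments.

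Let $E_{\mathcal D}$ denote expectation given $\mathcal D=(Z_i,I_i)_{i\le N}$. By Assumption 1, the subjects are independent given $\mathcal D$, and the law of subject $i$ depends only on its cell $a=(Z_i,I_i)$. By Condition 1 and Assumption 1, $I_i$ is a fair coin independent of the potential data. So the cell $a=(z,j)$ has probability $\pi_a=w_z/2$. Its size is $N_a=\{N_z\pm D_N(z)\}/2$, and therefore

$$\Delta=\sum_a|N_a-N\pi_a|=O_p(\sqrt N),\qquad \kappa=1+\Delta^2/N=O_p(1).$$

Let $f_i$ be a fixed bounded function of the data of subject $i$, with mean zero and cell means $\bar f_a$. Since $\sum_a\pi_a\bar f_a=0$,

$$E_{\mathcal D}\sum_if_i=\sum_a(N_a-N\pi_a)\bar f_a,\qquad E_{\mathcal D}\Big(\sum_if_i\Big)^2\le K(N+\Delta^2)=KN\kappa.\tag{A1}$$

In particular, $\sum_if_i=O_p(\sqrt N)$ by the conditional Markov inequality.

**Step 1. Linearization at a fixed $\beta$.** Put $H_i=(I_i,W_i')'$, $R_i(t)=Y_i(t)e^{\beta'W_i}$, and

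$$h(t)=\frac{E\{R_i(t)H_i\}}{ER_i(t)},\qquad dm_i(t)=dN_i(t)-p_\beta(t)R_i(t)\,dt,\qquad \eta_i(\beta)=\int(H_i-h)\,dm_i.$$

By Assumption 2 and $H_0$,

$$E\{dN_{ij}(t)\mid V_i\}=E\{Y_{ij}(t)\mid V_i\}\lambda(t,V_i)\,dt.\tag{A2}$$

Hence the signed measure $m_i$ has mean zero. Its total variation is at most $K$, because $ER_i(t)$ is bounded away from zero and $\int E\{Y_i\lambda\}dt=EN_i(\tau)\le1$. In particular, $\eta_i(\beta)$ is bounded.

**Lemma 2.** *For every fixed $\beta$, the gradient of $\log L$ at $(0,\beta)$ equals $\sum_i\eta_i(\beta)+O_p(1)$.*

*Proof.* Apply (A1) to $Y_i(\tau)-EY_i(\tau)$. It follows that, for some $c>0$ and with probability tending to 1, $\sum_lR_l(t)\ge cN$ for all $t\le\tau$.

On this event put $\bar H=\sum_lR_lH_l/\sum_lR_l$. The gradient is $\sum_i\int(H_i-\bar H)\,dN_i$. Since $\sum_iR_i(H_i-\bar H)=0$, we may replace $dN_i$ by $dm_i$. The gradient then becomes $\sum_i\eta_i(\beta)-\sum_i\int F\,dm_i$, where

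$$F(t)=\frac{\sum_lR_l(t)\{H_l-h(t)\}}{\max\{\sum_lR_l(t),\,cN\}}.$$

We now drop the restriction to this event and show, one coordinate at a time, that $\sum_i\int F\,dm_i=O_p(1)$.

Let $F^i$ be $F$ with subject $i$ deleted from both sums, and let $F^{ik}$ be $F$ with both $i$ and $k$ deleted. The numerator is at most $KN$ in absolute value and the denominator is at least $cN$, so each deletion changes the ratio by at most $K/N$. The terms of the numerator have mean zero. Thus (A1) gives, for every $t$,

$$E_{\mathcal D}F(t)^2\le K\kappa/N,\qquad E_{\mathcal D}F^i(t)^2\le K\kappa/N.\tag{A3}$$

With $\xi_i=m_i-E_{\mathcal D}m_i$ and $T_i=\int F^i\,d\xi_i$,

$$\sum_i\int F\,dm_i=\int F\,d\Big(\sum_iE_{\mathcal D}m_i\Big)+\sum_i\int(F-F^i)\,d\xi_i+\sum_iT_i.$$

In the first term, the measure is fixed given $\mathcal D$. By the first identity in (A1), its total variation is at most $K\Delta$. By (A3), the conditional mean absolute value of this term is at most $K\Delta\sqrt{\kappa/N}\le K\kappa$. The second term is at most $K$ in absolute value.

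For the third term, $F^i$ and $\xi_i$ are independent given $\mathcal D$. The Cauchy–Schwarz inequality and (A3) give

$$E_{\mathcal D}T_i^2\le K\,E_{\mathcal D}\int(F^i)^2\,d|\xi_i|\le K\kappa/N.$$

For $i\ne k$, let $T_i^k=\int F^{ik}\,d\xi_i$, which does not involve subject $k$. Both $T_k$ and $T_k^i$ have mean zero given $\mathcal D$ and all subjects other than $k$. The same statements hold with $i$ and $k$ exchanged. Hence $T_i^kT_k$, $T_i^kT_k^i$ and $T_iT_k^i$ all have conditional mean zero, and

$$|E_{\mathcal D}T_iT_k|=|E_{\mathcal D}(T_i-T_i^k)(T_k-T_k^i)|\le K/N^2.$$

Summing over $i$ and $k$ gives $E_{\mathcal D}(\sum_iT_i)^2\le K\kappa$. Since $\kappa=O_p(1)$, all three terms are $O_p(1)$. ∎

**Step 2. Centering.** Let $y_j=E\{Y_{ij}(t)\mid V_i\}=P(X^*_{ij}\ge t\mid V_i)P(C_{ij}\ge t\mid V_i)$. By $H_0$ and Assumption 3, $y_1=g(t)y_0$. Hence $\mu=g/(1+g)$ and

$$(1-\mu)y_1=\mu y_0,\qquad\text{that is,}\qquad E[\{I_i-\mu(t)\}Y_i(t)\mid V_i]=0.\tag{A4}$$

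Multiplying the last identity by $e^{\beta'W_i}$ and taking expectations shows that the first coordinate of $h$ is $\mu$, whatever $\beta$ is. Lemma 2 therefore gives

$$U_\theta(0,\beta)=\sum_i\{I_iO_{i1}(\beta)-(1-I_i)O_{i0}(\beta)\}+O_p(1).\tag{A5}$$

By (A2) and (A4), for both $j=0$ and $j=1$,

$$E\{O_{ij}(\beta)\mid V_i\}=\int\mu y_0\{\lambda(t,V_i)-p_\beta(t)e^{\beta'W_i}\}\,dt.$$

So $e_z$ does not depend on $j$, and the summands in (A5) have mean zero.

Since $E\{R_i(H_i-h)\}=0$, the mean of the remaining coordinates of $\eta_i(\beta)$ is the left side of (1), which vanishes at $\beta_*$. Write $U(\beta)=U_\theta(0,\beta)$ and $\ell(\beta)=\log L(0,\beta)$. By Lemma 2 and (A1),

$$U(\beta)=O_p(\sqrt N)\ \text{ for every fixed }\beta,\qquad \nabla\ell(\beta_*)=O_p(\sqrt N).\tag{A6}$$

**Step 3. Replacing $\beta_*$ by $\hat\beta_0$.** Up to sign, each third derivative of $\log L$ is a sum of at most $N$ third central moments of the bounded vector $H$, under probability weights on a risk set. It is therefore at most $KN$ in absolute value, uniformly in $(\theta,\beta)$.

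For $|v|=r/\sqrt N$, Taylor's formula and (A6) give

$$\ell(\beta_*+v)-\ell(\beta_*)\le r\,O_p(1)-\tfrac12r^2\lambda_{\min}(J_N)+Kr^3/\sqrt N.$$

The right side is negative with probability arbitrarily close to 1, once $r$ and then $N$ are large. Since $\ell$ is concave, its maximizer then exists and lies inside this sphere. Hence $\hat\beta_0-\beta_*=O_p(N^{-1/2})$.

Taylor's formula also gives, for all $v$,

$$|U(\beta_*+v)-U(\beta_*)-v'\nabla U(\beta_*)|\le KN|v|^2.$$

First take $v$ to be a fixed $\epsilon>0$ times each coordinate vector. By (A6), $|\nabla U(\beta_*)|/N\le K\epsilon+o_p(1)$. As $\epsilon$ is arbitrary, $\nabla U(\beta_*)=o_p(N)$. Next take $v=\hat\beta_0-\beta_*$, which gives $U(\hat\beta_0)=U(\beta_*)+o_p(\sqrt N)$. By (A5),

$$N^{-1/2}U(\hat\beta_0)=A_N+o_p(1),\qquad A_N=N^{-1/2}\sum_i\{I_iO_{i1}-(1-I_i)O_{i0}\}.\tag{A7}$$

**Step 4. The limit.** Given $\mathcal D$, the summands of $A_N$ are independent and bounded. In cell $a=(z,j)$ they have mean $(2j-1)e_z$ and variance $\sigma_a^2=\operatorname{var}(O_{ij}\mid Z_i=z)$. Thus

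$$B_N=E_{\mathcal D}A_N=\sum_z\sqrt{N_z/N}\,e_z\,d_N(z)=G'\mathbf d_N+o_p(1).$$

Since $N_a/N\to\pi_a$ in probability and $\sum_a\pi_a\sigma_a^2=\psi$,

$$E_{\mathcal D}e^{\mathrm is(A_N-B_N)}=\prod_a\Big\{1-\frac{s^2\sigma_a^2}{2N}+O(N^{-3/2})\Big\}^{N_a}\xrightarrow{P}e^{-s^2\psi/2}.$$

Multiply by $e^{\mathrm isB_N}$, which is a function of $\mathcal D$, and take expectations. Bounded convergence gives $Ee^{\mathrm isA_N}-e^{-s^2\psi/2}Ee^{\mathrm isB_N}\to0$. Together with (A7) and the expression for $B_N$, this proves (4). ∎

## Appendix 2. Proofs of Theorem 2 and Lemma 1

**Proof of Theorem 2.** Identify the strata with the group $\mathbb Z_{n_1}\times\dots\times\mathbb Z_{n_M}$. The entry $\Gamma(z,z')$ depends only on $z'-z$. Hence every character $\chi=\chi_1\cdots\chi_M$ is an eigenvector, with eigenvalue

$$\sum_x\Gamma(0,x)\chi(x)=\sum_Sc_S\prod_{j\notin S}\ \sum_{x_j\ne0}\chi_j(x_j).$$

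The inner sum is $n_j-1$ if $\chi_j$ is trivial, and $-1$ otherwise. So the eigenvalue is $\lambda_J$, where $J=\{j:\chi_j\text{ is trivial}\}$. The characters form a basis, and $\prod_{j\in J^C}(n_j-1)$ of them have a given $J$. ∎

**Proof of Lemma 1.** Let $\Pi$ be the orthogonal projection onto the span of the characters with $\#J\ge M-1$. Summing $\chi(z-z')/M_s$ over these characters gives

$$\Pi(z,z')=\frac1{M_s}\Big\{1+\sum_j\big(n_j1\{z_j=z'_j\}-1\big)\Big\}=\frac1{M_s}\Big(1-M+\sum_{j\in S}n_j\Big).$$

Comparing entries shows that $\Gamma=(M_s/Q)(\mathrm{Id}-\Pi)$, and the eigenvalues follow. ∎
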